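\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}
\newcommand{\ctr}{\operatorname{ctr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\begin{frontmatter}

\title{A polynomial smoothed bound for Lloyd's algorithm with hard capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two operations improve a solution to hard-capacitated $k$-means (HCKM): reassigning the points by a linear program, and moving the centers to the centroids. We ask how many times they must be alternated before the solution is stable. For $n$ points in $\mathbb{R}^d$, the best bound known to us is $n^{O(dk)}$. We show that $2^{\Omega(n)}$ rounds can be necessary even when all clusters must have the same size, and that this happens both in fixed dimension and for $k=2$. Our main result is that after a Gaussian perturbation of standard deviation $\sigma$, the expected number of rounds is polynomial in $n$, $d$ and $1/\sigma$. This holds for every $k$, every starting solution, arbitrary nonuniform upper and lower capacities, and arbitrary convex penalties on the cluster sizes.
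\end{abstract}
\begin{keyword}
Smoothed analysis, Lloyd's algorithm, capacitated clustering, $k$-means.
\end{keyword}
\end{frontmatter}

\section{Introduction}
In $k$-means (KM), a set of $n$ points in $\mathbb{R}^d$ is to be split into $k$ clusters with the least total squared distance from the points to the centroids of their clusters. The problem is NP-hard already for two clusters \cite{adhp}. In practice it is usually attacked with Lloyd's algorithm \cite{lloyd}, which alternately sends each point to its nearest center and moves each center to the centroid of its cluster.

The speed of this algorithm took a long time to explain. Vattani \cite{vattani} shows that it may need exponentially many rounds in the plane. In the smoothed model of Spielman and Teng \cite{st}, where an adversarial input is perturbed by Gaussian noise of standard deviation $\sigma$, Arthur and Vassilvitskii \cite{av} give a bound polynomial in $n^k$ and $1/\sigma$. Manthey and R\"oglin \cite{mr} replace $n^k$ by $n^{\sqrt k}$, and Arthur, Manthey and R\"oglin \cite{amr} finally obtain a bound polynomial in $n$ and $1/\sigma$.

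In hard-capacitated $k$-means (HCKM), no cluster may have more than $u$ points. Xu et al.\ \cite{xu} give a $(69+\epsilon)$-approximation in FPT($k$) time, and Cohen-Addad and Li \cite{cl} improve the ratio to $1+\epsilon$. Recent work gives polynomial-time constant approximations with $(1+\epsilon)k$ centers in low dimension \cite{cmd} and nearly optimal coresets \cite{pss}. The algorithm of \cite{xu} assigns the points to its chosen centers by a linear program, and ends with a single update of the centers. After that update the assignment need not be optimal any more. Since several centers may be opened at one location, the convex hulls of the clusters may even overlap. This suggests our question: \emph{if we keep alternating the linear program and the update, how soon does the solution become stable?}

The alternation itself is a well-known heuristic. It is used with lower bounds on the cluster sizes by Bradley et al.\ \cite{bbd}, with equal sizes by Malinen and Fr\"anti \cite{mf}, and for redistricting by Cohen-Addad et al.\ \cite{cky}. Borgwardt et al.\ \cite{bbg} bound the number of rounds by $n^{O(dk)}$. We know of no better bound, in the worst case or in the smoothed model. The analysis of \cite{amr} rests on the fact that a point changing its cluster crosses the bisector of two centers. Under capacities this fails, because a point far from every bisector can be displaced by a chain of other reassignments.

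\medskip
\noindent\textbf{Our contribution}
We prove that the capacitated Lloyd's algorithm has polynomial smoothed complexity (Theorem \ref{main}). The result has the following features. (1) It covers nonuniform upper and lower capacities, as well as convex size penalties. The capacities, the starting solution and the tie-breaking may all be chosen after the noise is revealed. (2) The probability of exceeding the polynomial bound by a factor $t$ is at most $t^{-d/2}$, so the guarantee becomes more reliable as the dimension grows. (3) The noise is necessary even when $n=ku$, so that no cluster can ever change its size. In that case we give exponential lower bounds with $d=13$ and $u=12$, and with $k=2$ (Theorem \ref{worst}).

Our smoothed analysis builds on \cite{amr}. From there we take transition graphs, the approximation of centers by the moving points or by a grid, and the conditioning on these approximations. The idea of waiting until a cluster has taken three values goes back to \cite{av}, and the flatness argument that separates centers to \cite{mr}. What we add is a way to control the dual prices of the assignment problem, a proof that three values appear within two rounds under any constraints, and a treatment of low-degree nodes that removes most of the case analysis. The exponent of our polynomial is not optimized, and it is much larger than the one in \cite{amr}.

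Section 2 describes the algorithm. Section 3 analyzes it, first in the worst case and then under perturbation.

\section{Iterated Algorithm}
We are given a data set $X=\{x_1,\dots,x_n\}$ in $\mathbb{R}^d$, an integer $2\le k\le n$, and integers $1\le \ell_i\le u_i\le n$ for $i=1,\dots,k$. A partition $P=(X_1,\dots,X_k)$ of $X$ is \emph{feasible} if $\ell_i\le |X_i|\le u_i$ for all $i$. We are also given convex penalties $f_i:\{1,\dots,n\}\to\mathbb{R}$, meaning that $f_i(s+1)-f_i(s)$ is nondecreasing in $s$. For centers $C=(c_1,\dots,c_k)$ let
$$\cost(P,C)=\sum_{i=1}^k\Big(\sum_{x\in X_i}\|x-c_i\|^2+f_i(|X_i|)\Big).$$
Write $\ctr(A)$ for the centroid of a set $A$ and $\ctr(P)$ for the tuple of centroids of $P$. The objective is $\Phi(P)=\cost(P,\ctr(P))$.

HCKM is the case $\ell_i=1$, $u_i=u$, $f_i=0$. Forbidding empty clusters loses nothing there, since moving a point of a larger cluster into an empty one never increases the objective. Soft balance requirements are modeled, for instance, by $f_i(s)=s^2$.

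The following lemma is standard flow duality. Its geometric meaning, that optimal assignments are power diagrams, is due to Aurenhammer et al.\ \cite{aha}.

\begin{lemma}\label{prices}
Given $C$, a feasible partition minimizing $\cost(\cdot,C)$ can be found in polynomial time. For every minimizer $P'=(X'_1,\dots,X'_k)$ there are prices $\beta_1,\dots,\beta_k\in\mathbb{R}$ such that the functions
$$p_i(x)=\|x-c_i\|^2+\beta_i,\qquad h_i(s)=f_i(s)-\beta_is$$
satisfy $p_j(x)\le p_i(x)$ for all $i,j$ and $x\in X'_j$, and $h_i(|X'_i|)\le h_i(s)$ for all $i$ and $\ell_i\le s\le u_i$.
\end{lemma}
\begin{proof}
Let each point $x$ supply one unit of flow, which it may send to node $i$ along an uncapacitated arc of cost $\|x-c_i\|^2$. Node $i$ absorbs $\ell_i$ units. A sink absorbs the rest, and node $i$ is joined to it by unit-capacity arcs of costs $f_i(s)-f_i(s-1)$, for $\ell_i<s\le u_i$. These costs are nondecreasing, so the minimizers correspond to integral minimum-cost flows.

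The residual graph of such a flow has no negative cycle. Hence there is a potential $\beta$, zero at the sink, such that every residual arc $a\to b$ costs at least $\beta_a-\beta_b$. For $x\in X'_j$, the arcs $j\to x\to i$ give $p_j(x)\le p_i(x)$. For $s=|X'_i|$, the sink arcs give $f_i(s)-f_i(s-1)\le\beta_i$ if $s>\ell_i$, and $\beta_i\le f_i(s+1)-f_i(s)$ if $s<u_i$. By convexity, $s$ minimizes $h_i$ on $[\ell_i,u_i]$. \qed
\end{proof}

Let $P$ and $P'$ be feasible partitions, and let $\pi$ and $\pi'$ map each point to its cluster in them. For any prices, the $\beta_i$ cancel in the identity
\begin{equation}\label{reduced}
\begin{split}
\cost(P,C)-\cost(P',C)={}&\sum_{x\in X}\big(p_{\pi(x)}(x)-p_{\pi'(x)}(x)\big)\\
&+\sum_{i=1}^k\big(h_i(|X_i|)-h_i(|X'_i|)\big).
\end{split}
\end{equation}
When $P'$ and the prices are as in Lemma \ref{prices}, every term on the right is nonnegative.

Call a partition \emph{separated} if any two of its clusters lie on opposite closed sides of some hyperplane. If the centers in $C$ are distinct, then every minimizer is separated, by the hyperplanes $\{p_i=p_j\}$.

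\begin{algorithm}[H]
\caption{Lloyd's algorithm with capacities}\label{alg}
\begin{algorithmic}[1]
\Require data set $X$, bounds $\ell_i,u_i$, penalties $f_i$, a feasible partition $P_0$
\Ensure a feasible partition that is optimal for its own centroids
\State $t\gets0$; $C_0\gets\ctr(P_0)$
\While{$P_t$ does not minimize $\cost(\cdot,C_t)$ among feasible partitions}
\State $P_{t+1}\gets$ any feasible minimizer of $\cost(\cdot,C_t)$
\State $C_{t+1}\gets\ctr(P_{t+1})$; $t\gets t+1$
\EndWhile
\State \Return $P_t$
\end{algorithmic}
\end{algorithm}

We call the output of Algorithm \ref{alg} \emph{stable}, and one pass through the loop a \emph{move}. For a move $P\to P'$ with centroids $C$ and $C'$, the usual variance decomposition gives
\begin{equation}\label{drop}
\Phi(P)-\Phi(P')=\big(\cost(P,C)-\cost(P',C)\big)+\sum_{i=1}^k|X'_i|\,\|c'_i-c_i\|^2>0 .
\end{equation}
So no partition is repeated, and there are at most $k^n\le n^n$ moves.

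\section{Analysis}

\subsection{Worst-case Analysis}
In this subsection $f_i=0$ and $n=ku$, so every cluster has exactly $u$ points. We make Algorithm \ref{alg} simulate an iteration $s\gets\sign(Gs)$ on sign vectors. Such iterations are known to have exponentially long runs for symmetric $G$ \cite{go}. We need an example in which $G$ is also banded and, after scaling, close to the identity.

Take $L\ge2$ levels of six variables each, number the variables $1,\dots,6L$ level by level, and give variable $v$ the weight $10^{-4v}$. Let $\kappa=10^{-4(6L+1)}$. Within a level we write $s_1,\dots,s_6$ for the variables and $w_1,\dots,w_6$ for their weights. Primes refer to the next level and bars to the previous one. The nonzero off-diagonal entries of the symmetric matrix $G$ are
\begin{gather*}
G_{r-1,r}=w_r\quad(2\le r\le6),\\
G_{1,1'}=-G_{3,1'}=G_{5,1'}=w'_1,\qquad G_{3,6'}=-G_{5,6'}=G_{6,6'}=\kappa .
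\end{gather*}
The diagonal entries are $G_{r,r}=w_r/2$, except that on every level but the last
$$G_{3,3}=w_3-w_4-w'_1,\qquad G_{5,5}=w_5-w_6-w'_1,\qquad G_{6,6}=w_6-\kappa .$$

\begin{lemma}\label{counter}
Start from $s=(1,-1,\dots,-1)$. In each of the first $3^{L-1}$ steps of $s\gets\sign(Gs)$, the vector $Gs$ has no zero entry and $s$ changes.
\end{lemma}
\begin{proof}
A level other than the first is influenced by the previous one only through
$$\rho=\bar s_1-\bar s_3+\bar s_5\qquad\text{and}\qquad\alpha=\bar s_3-\bar s_5+\bar s_6 .$$
Call $\rho$ the \emph{driver} of $s_1$, and $s_{r-1}$ the driver of $s_r$ for $r\ge2$. All drivers will be $\pm1$ throughout. The entry $(Gs)_r$ is the sum of $G_{r,r}s_r$, of $w_r$ times the driver, and of terms of total absolute value at most $6\cdot10^{-4}w_r$. Hence a variable that agrees with its driver does not change, and a variable with $G_{r,r}=w_r/2$ copies its driver. The very first variable has no driver and never changes. For the three exceptional variables, substitution gives
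\begin{align}
(s_2,s_3,s_4,s'_1)=(1,-1,-1,1)&\ \Longrightarrow\ (Gs)_3=\kappa s'_6,\label{g3}\\
(s_4,s_5,s_6,s'_1)=(1,-1,-1,-1)&\ \Longrightarrow\ (Gs)_5=-\kappa s'_6,\label{g5}\\
(s_5,s_6,\alpha)=(1,-1,-1)&\ \Longrightarrow\ (Gs)_6=\kappa s'_6.\label{g6}
\end{align}

Put $\tau_L=6$ and $\tau_j=3\tau_{j+1}+4$. We claim the following for $2\le j\le L$. Suppose that at time $0$ all variables on levels $j,\dots,L$ are $-1$, and that $(\rho,\alpha)=(1,-1)$ on level $j$ for as long as its variable $s_6$ is $-1$. Then $s_6$ first becomes $1$ at time $\tau_j$, and at that time all variables on levels $j,\dots,L$ are $1$. We call this a \emph{rise} of level $j$. The iteration commutes with $s\mapsto-s$, so the claim implies the same statement with all signs reversed, which we call a \emph{fall}.

On level $L$ the six variables simply copy their drivers one after another. Let $j<L$ and $\tau=\tau_{j+1}$. The rise has three phases.
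\begin{itemize}
\item At time $1$ only $s_1$ has changed, and $(\rho',\alpha')=(1,-1)$, so level $j+1$ starts to rise. At time $2$ both $s_2$ and $s'_1$ are $1$. By (\ref{g3}), $s_3$ waits for the end of this rise, and becomes $1$ at time $\tau+2$.
\item Now $(\rho',\alpha')=(-1,1)$, so level $j+1$ starts to fall. One step later $s_4=1$ and $s'_1=-1$. By (\ref{g5}), $s_5$ waits for the end of the fall, and becomes $1$ at time $2\tau+3$.
\item Now $(\rho',\alpha')=(1,-1)$, so level $j+1$ rises again. By (\ref{g6}), $s_6$ waits for it, and becomes $1$ at time $3\tau+4$.
\end{itemize}
In the last step of each phase, all variables on the later levels agree with their drivers and stay put. This proves the claim.

The starting vector puts level $1$ in the situation at time $1$ of the first phase. So level $2$ performs a complete rise, which takes $\tau_2\ge3^{L-1}$ steps. Each of these steps changes $s$, because a vector that is fixed once is fixed forever. \qed
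\end{proof}

\begin{theorem}\label{worst}
For every multiple $n\ge36$ of $12$, there are HCKM instances with $n=ku$ and starting partitions on which Algorithm \ref{alg} makes at least $3^{n/12-2}$ moves, (a) with $d=13$ and $u=12$, and (b) with $k=2$ and $d=n/2$.
\end{theorem}
\begin{proof}
An off-diagonal entry of $G$ is at most the smaller of the two weights in absolute value, and a diagonal entry is at least half the weight. Hence $|G_{v,z}|\le0.02\sqrt{G_{v,v}G_{z,z}}$ for $v\ne z$.

(a) Let $L=n/12-1$. We choose vectors $q_v\in\mathbb{R}^{12}$ such that $\langle q_v,q_z\rangle=G_{v,z}/2$ when $v,z$ are on the same level, and $\langle q_v,q_z\rangle=-G_{v,z}$ when they are on adjacent levels. For two adjacent levels, the prescribed $12\times12$ matrix has off-diagonal entries at most $0.04$ in absolute value after scaling to unit diagonal. So it is positive definite, and it is the Gram matrix of twelve vectors in $\mathbb{R}^{12}$. An orthogonal map takes the first six of them to those already chosen for the earlier level. Thus the $q_v$ can be chosen level by level. Note that $\|q_v\|<1$.

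Let $e$ be a unit vector orthogonal to $\mathbb{R}^{12}$. The data are the points $2je\pm q_v$ for $v$ on level $j$, six copies of $0$, and six copies of $(2L+2)e$. A sign vector $s$ describes a partition into clusters $0,\dots,L$ of twelve points each: put $2je+s_vq_v$ into cluster $j$, put $2je-s_vq_v$ into cluster $j-1$, and put the two groups of copies into clusters $0$ and $L$. Let $Q_j$ be the sum of $s_vq_v$ over level $j$, with $Q_0=Q_{L+1}=0$. The centroids are
$$c_j=(2j+1)e+y_j,\qquad y_j=(Q_j-Q_{j+1})/12 .$$
With the prices $\beta_i=-\|y_i\|^2$ we have, for $q\in\mathbb{R}^{12}$,
$$p_i(2je+q)=(2i+1-2j)^2+\|q\|^2-2\langle q,y_i\rangle .$$
For a data point, the minimum is attained only within $i\in\{j-1,j\}$. In particular the copies strictly prefer their own clusters. For $v$ on level $j$,
$$12\langle q_v,y_j-y_{j-1}\rangle=\langle q_v,2Q_j-Q_{j-1}-Q_{j+1}\rangle=(Gs)_v .$$
So if $Gs$ has no zero entry, every point has a unique cheapest cluster, and these choices form the partition described by $\sign(Gs)$. All feasible partitions have the same sizes, so by (\ref{reduced}) this is the unique minimizer. Lemma \ref{counter} now gives $3^{L-1}$ moves. As all comparisons are strict, the copies may also be moved slightly apart.

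(b) Let $L=n/12$. Each row of $G$ has at most five nonzero off-diagonal entries, so $G$ is positive definite. Write $G_{v,z}=\langle q_v,q_z\rangle$ with $q_v\in\mathbb{R}^{6L}$, and take the points $\pm q_v$. The clusters $\{s_vq_v\}$ and $\{-s_vq_v\}$ have centroids $\pm u^{-1}\sum_vs_vq_v$. Sending each point to the nearer one gives the feasible partition described by $\sign(Gs)$, and Lemma \ref{counter} applies again. \qed
\end{proof}

\subsection{Smoothed Analysis}
An adversary fixes $k$, the penalties $f_i$, and points $\mu_1,\dots,\mu_n\in[0,1]^d$. The data $x_j\sim\mathcal{N}(\mu_j,\sigma^2I_d)$ are then drawn independently, where $0<\sigma\le1$. Let $T$ be the largest number of moves of Algorithm \ref{alg} on $X$, over all bounds $\ell_i,u_i$, all starting partitions and all choices of minimizers.

Put $N=10nd^2/\sigma$. All constants hidden in $O(\cdot)$ are absolute. Call $X$ \emph{regular} if all its points have norm at most $N$ and disjoint nonempty subsets have distinct centroids. The second condition holds almost surely. The first holds unless some coordinate of the noise exceeds $3nd$ in absolute value. So
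\begin{equation}\label{regular}
\Pr[X\text{ is not regular}]\le 2nd\,e^{-9n^2d^2/2}\le n^{-2nd}.
\end{equation}
For regular $X$, every $P_t$ with $t\ge1$ is separated.

Fix $0<\eta\le1/(4n)$. Call a move $P_t\to P_{t+1}$ \emph{slow} if $t\ge1$ and it decreases $\Phi$ by at most $\eta^4$. Our goal is to show that two consecutive slow moves are unlikely to exist. We begin with two deterministic facts.

\begin{lemma}\label{three}
For any two consecutive moves $P\to P'\to P''$, there is an $i$ such that $X_i$, $X'_i$ and $X''_i$ are three different sets.
\end{lemma}
\begin{proof}
Let $C=\ctr(P)$, $C'=\ctr(P')$ and $V(Y,c)=\sum_{x\in Y}\|x-c\|^2$. The difference $\cost(P'',C')-\cost(P',C')$ is negative, while $\cost(P'',C)-\cost(P',C)$ is nonnegative. Subtracting the second from the first cancels the penalties and gives
$$\sum_{i=1}^k\Big(\big[V(X''_i,c'_i)-V(X''_i,c_i)\big]+\big[V(X'_i,c_i)-V(X'_i,c'_i)\big]\Big)<0 .$$
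The $i$th term is zero if $X_i=X'_i$ or $X'_i=X''_i$. If $X_i=X''_i$, both brackets are nonnegative, since then $c_i=\ctr(X''_i)$ and $c'_i=\ctr(X'_i)$. So a negative term has three different sets. \qed
\end{proof}

The \emph{transition graph} of a move $P\to P'$ is the directed multigraph whose nodes are the clusters that change. Each point that moves from cluster $i$ to cluster $j$ is an edge $i\to j$. Degrees count both incoming and outgoing edges. Define
$$a_i=|X'_i|-|X_i|,\qquad D_i=\sum_{x\in X'_i\setminus X_i}x-\sum_{x\in X_i\setminus X'_i}x .$$
Both depend only on the edges at $i$. Let
$$\Gamma=\{0\}\cup\{f_i(s+1)-f_i(s):1\le i\le k,\ 1\le s<n\}.$$
This set has at most $kn$ elements and does not depend on $X$. The next lemma says that in a slow move, a cluster whose size changes nearly reveals both its center and its price.

\begin{lemma}\label{slow}
Let $P\to P'$ be slow, and take the prices of Lemma \ref{prices} for $C=\ctr(P)$ and $P'$. Then
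\begin{itemize}
\item[(i)] $\|c'_i-c_i\|\le\eta^2$, $\|D_i-a_ic_i\|\le n\eta^2$ and $\|D_i-a_ic'_i\|\le n\eta^2$ for all $i$;
\item[(ii)] $|p_i(x)-p_j(x)|\le\eta^4$ for every edge $x$ from $i$ to $j$;
\item[(iii)] if $a_i\ne0$, then $\beta_i$ is within $\eta^4$ of an element of $\Gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
Both parts of (\ref{drop}) are at most $\eta^4$. This gives (i), since $D_i-a_ic_i=|X'_i|(c'_i-c_i)$ and $D_i-a_ic'_i=|X_i|(c'_i-c_i)$. It also shows that every term of (\ref{reduced}) lies in $[0,\eta^4]$, which gives (ii). For (iii), let $s$ be the integer next to $|X'_i|$ in the direction of $|X_i|$. By convexity,
$$0\le h_i(s)-h_i(|X'_i|)\le h_i(|X_i|)-h_i(|X'_i|)\le\eta^4,$$
and $h_i(s)-h_i(|X'_i|)=\pm(\gamma-\beta_i)$ for some $\gamma\in\Gamma$. \qed
\end{proof}

Next we exclude two simple degeneracies. A \emph{short relation} is a nonzero vector $\lambda\in\mathbb{Z}^n$ with at most $72d$ nonzero entries, each at most $2n$ in absolute value, such that $\|\sum_j\lambda_jx_j\|\le2n^2\eta^2$. A \emph{flat set} consists of $4d$ data points within distance $3n\eta$ of one hyperplane.

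\begin{lemma}\label{generic}
The probability that $X$ is regular and has a short relation or a flat set is at most $N^{O(d)}\eta^{2d}$.
\end{lemma}
\begin{proof}
There are $N^{O(d)}$ candidates for $\lambda$. For each of them, the coordinates of $\sum_j\lambda_jx_j$ are independent Gaussians of standard deviation at least $\sigma$. So it is a short relation with probability at most $(2n^2\eta^2/\sigma)^d$.

Suppose a flat set lies near the hyperplane $\langle v,x\rangle=b$, where $\|v\|=1$. Then $|b|\le N+1$. Round $v$ to a fixed $\eta$-net of the unit sphere with at most $(3/\eta)^d$ elements, and round $b$ to a multiple of $\eta$. The $4d$ points are within $2N\eta$ of the rounded hyperplane. A union bound gives probability at most
$$n^{4d}\,(3/\eta)^d\,(3N/\eta)\,(2N\eta/\sigma)^{4d}\le N^{O(d)}\eta^{3d-1},$$
and $3d-1\ge2d$. \qed
\end{proof}

Call a node of a transition graph \emph{small} if its degree is $1$ or $2$, \emph{large} if its degree is at least $36d$, and \emph{medium} otherwise.

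\begin{lemma}\label{structure}
Let $X$ be regular, with no short relation and no flat set.
\begin{itemize}
\item[(i)] In a slow move, every small or medium node has $a_i\ne0$.
\item[(ii)] In a slow move, $\|c_i-c_j\|>\eta$ for every edge $i\to j$.
\item[(iii)] Of two consecutive slow moves, at least one has a large node.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\mathbf{1}_A\in\{0,1\}^n$ for the indicator vector of $A\subseteq X$.

(i) Otherwise $\mathbf{1}_{X'_i}-\mathbf{1}_{X_i}$ is a short relation, by Lemma \ref{slow}(i).

(ii) Suppose $\|c_i-c_j\|\le\eta$. A hyperplane separating $X_i$ from $X_j$ also separates $c_i$ from $c_j$, so it is within $\eta$ of $c_i$. This distance is the average distance of the points of $X_i$ from the hyperplane. Thus all of them are within $n\eta$ of it, and $|X_i|<4d$. Since $\|c'_i-c'_j\|\le\eta+2\eta^2\le3\eta$, the same argument gives $|X'_i|<4d$. The vector $\lambda=|X_i|\mathbf{1}_{X'_i}-|X'_i|\mathbf{1}_{X_i}$ is nonzero, and the corresponding sum has norm $|X_i||X'_i|\,\|c'_i-c_i\|\le n^2\eta^2$. So $\lambda$ is a short relation.

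(iii) Suppose neither move has a large node, and take $i$ from Lemma \ref{three}. Let $a,D$ and $a',D'$ be its quantities in the two moves. By (i), $a$ and $a'$ are nonzero. Three distinct vertices of a cube are not collinear, so
$$\lambda=a'(\mathbf{1}_{X'_i}-\mathbf{1}_{X_i})-a(\mathbf{1}_{X''_i}-\mathbf{1}_{X'_i})\ne0 .$$
It has fewer than $72d$ nonzero entries, each at most $2n$ in absolute value. The corresponding sum is $a'(D-ac'_i)-a(D'-a'c'_i)$, which has norm at most $2n^2\eta^2$ by Lemma \ref{slow}(i). Again $\lambda$ is a short relation. \qed
\end{proof}

It remains to deal with slow moves that have a large node. Such a move forces many points to lie close to hyperplanes or spheres, and these surfaces have a short description.

\begin{lemma}\label{large}
Let $d\ge2$. The probability that $X$ satisfies the hypothesis of Lemma \ref{structure} and some run has a slow move with a large node is at most $N^{O(d)}\eta^{3d}$.
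\end{lemma}
\begin{proof}
Consider such a move. Its \emph{core} is the set of medium and large nodes. Let $S\ge36d$ be the sum of their degrees. A node is \emph{relevant} if it is in the core or adjacent to it. Declare \emph{live} all edges with both ends in the core and, for each relevant small node, exactly one edge joining it to the core.

There are at least $S/2$ live edges. Indeed, charge each of the $S$ edge ends in the core to its own edge if that edge is live, and otherwise to the live edge of the small node at its other end. No live edge is charged more than twice. Moreover, there are at most $S/3$ medium nodes, at most $S/(36d)$ large nodes, and at most $2S$ edges incident to relevant nodes.

\emph{Step 1: approximate centers and prices.}
In each connected component in which all $a_i$ vanish, subtract a constant from the prices so that one of them is $0$. This preserves Lemma \ref{slow}(ii) and (iii). Now every component has a price within $\eta^4$ of $\Gamma$. By Lemma \ref{slow}(ii), the prices of adjacent nodes differ by at most $4N^2+1$. Hence every node has its price within $N^4$ of $\Gamma$.

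For a relevant node that is small or medium, put $\hat c_i=D_i/a_i$ and let $\hat\beta_i$ be the element of $\Gamma$ nearest to $\beta_i$. For a large node, let $\hat c_i$ and $\hat\beta_i$ be the points nearest to $c_i$ and $\beta_i$ in the grids
$$(\eta^2/d)\mathbb{Z}^d\cap[-2N,2N]^d\qquad\text{and}\qquad\Gamma+\big(\eta^2\mathbb{Z}\cap[-N^4,N^4]\big).$$
In all cases $\|\hat c_i-c_i\|\le n\eta^2$ and $|\hat\beta_i-\beta_i|\le\eta^2$. Replacing $c_i$ by $\hat c_i$ changes a squared distance to a data point by at most $n\eta^2(4N+1)$. As $n\le N/10$, Lemma \ref{slow}(ii) shows that every live edge $x$ from $i$ to $j$ satisfies
\begin{equation}\label{fit1}
\big|\,\|x-\hat c_i\|^2+\hat\beta_i-\|x-\hat c_j\|^2-\hat\beta_j\big|\le N^2\eta^2 .
\end{equation}
By Lemma \ref{structure}(ii) and $\eta\le1/(4n)$, it also satisfies
\begin{equation}\label{fit2}
\|\hat c_i-\hat c_j\|\ge\eta/2 .
\end{equation}

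\emph{Step 2: counting.}
The \emph{pattern} of the move records the relevant nodes, the edges incident to them (index of the point, tail and head), which edges are live, the values $\hat\beta_i$, and the values $\hat c_i$ of the large nodes only. It consists of indices and of elements of fixed finite sets, so the collection of all possible patterns does not depend on $X$. A large node has $N^{O(d)}\eta^{-2(d+1)}$ choices of grid points, and all remaining data have $N^{O(S)}$ choices. Since $d\ge2$, the number of patterns with a given $S$ is at most
\begin{equation}\label{count}
N^{O(S)}\eta^{-2(d+1)S/(36d)}\le N^{O(S)}\eta^{-S/12}.
\end{equation}
Given a pattern, $\hat c_i=D_i/a_i$ is a fixed linear function of $X$ at each medium or relevant small node. We say that $X$ \emph{fits} the pattern if (\ref{fit1}) and (\ref{fit2}) hold for all live edges.

\emph{Step 3: conditioning.}
Fix a pattern. We bound the probability that the Gaussian data fit it, with no other assumption on them. Condition on all points that are not live edges. Let $M$ be the signed incidence matrix of the medium nodes against the live edges, and let $Y$ be the matrix whose rows are the live points. Condition also on $MY$. This fixes $D_i$ at every medium node, so $\hat c_i$ is now constant on the whole core.

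Choose a column basis of $M$, and let $F$ be the set of the remaining live edges. Then $|F|\ge S/2-S/3=S/6$. The kernel of $M$ is the column space of a matrix $W$ with $|F|$ columns whose rows indexed by $F$ form the identity. Since $M$ is totally unimodular, the entries of $W$ lie in $\{0,\pm1\}$, so $W$ has operator norm at most $n$.

After the conditioning, the $d$ columns of $Y$ are independent Gaussian vectors. Their covariance is $\sigma^2$ times the orthogonal projection onto the kernel, that is, $\sigma^2W(W^{\top}W)^{-1}W^{\top}$. Its restriction to $F$ is
$$\sigma^2(W^{\top}W)^{-1}\succeq(\sigma/n)^2I .$$
Hence the points of $F$ are distributed as the sum of a Gaussian family and independent $\mathcal{N}(0,(\sigma/n)^2I_d)$ vectors. Condition on the first summand too. The points of $F$ are now independent spherical Gaussians of standard deviation $\sigma/n$.

\emph{Step 4: one condition for each point of $F$.}
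Let $x\in F$ have ends $i$ and $j$. Suppose first that both are in the core. Either (\ref{fit2}) fails, or (\ref{fit1}) confines $x$ to a fixed slab of width at most $2N^2\eta$. The latter has probability at most $N^2\eta\,n/\sigma$.

Suppose next that $i$ is in the core and $j$ is small. Since $a_j\neq0$, the edges at $j$ are all incoming or all outgoing. So $\hat c_j=x$ or $\hat c_j=(x+y)/2$, where the second edge $y$ is not live and is therefore fixed. Thus
$$\|x-\hat c_i\|^2-\|x-\hat c_j\|^2=\theta\|x-z\|^2+b$$
with $\theta\in\{1,3/4\}$ and fixed $z$ and $b$. Now (\ref{fit1}) confines $\|x-z\|^2$ to an interval of length at most $3N^2\eta^2$. Given all but two coordinates of $x$, this describes an annulus or disk of area at most $3\pi N^2\eta^2$. It has probability at most $\frac32N^2\eta^2n^2/\sigma^2$.

In both cases the event depends only on $x$ and has probability at most $N^{O(1)}\eta$. By independence, $X$ fits the pattern with probability at most $N^{O(S)}\eta^{S/6}$. Together with (\ref{count}), the probability in the lemma is at most
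$$\sum_{S\ge36d}\big(N^{c}\eta^{1/12}\big)^S$$
for an absolute constant $c$. If $N^c\eta^{1/12}\le1/2$, this sum is at most $(2N^c\eta^{1/12})^{36d}=N^{O(d)}\eta^{3d}$. Otherwise that bound exceeds $1$. \qed
\end{proof}

The line needs a separate, simpler argument.

\begin{lemma}\label{line}
Let $d=1$. The probability that $X$ is regular and some run has a slow move is at most $N^{O(1)}\eta^4$.
\end{lemma}
\begin{proof}
In a slow move $P\to P'$, both partitions consist of intervals of the sorted data, in the order of the centers $\ctr(P)$. The leftmost cluster that changes keeps its first point $y$. It changes between two sets $A$ and $A\cup B$, with $B$ to the right of $A$. Let $x$ be the last point of $B$, so $x$ is a moving point. We have $\ctr(B)-\ctr(A)\ge(x-y)/n$, and the center moves by at least a $1/n$ fraction of this difference. By Lemma \ref{slow}(i), $|x-y|\le n^2\eta^2$.

In the same way, the rightmost cluster that changes keeps a point $y'$ within $n^2\eta^2$ of a moving point $x'$. The points $y$ and $y'$ differ from each other and from $x$ and $x'$. For fixed indices, conditioning on $x$ and $x'$ bounds the probability by $(n^2\eta^2/\sigma)^2$. There are at most $n^4$ choices of indices. \qed
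\end{proof}

Combining these lemmas gives our main result.

\begin{theorem}\label{main}
There is an absolute constant $c$ such that, for all $n$, $k$, $d$, $0<\sigma\le1$, all means in $[0,1]^d$ and all convex penalties,
$$\mathbb{E}[T]\le(nd/\sigma)^c\qquad\text{and}\qquad\Pr\big[T>t\,(nd/\sigma)^c\big]\le t^{-\max\{1,d/2\}}\quad\text{for all }t\ge1 .$$
\end{theorem}
\begin{proof}
Let $m=\max\{1,d/2\}$. By (\ref{regular}) and Lemmas \ref{generic}--\ref{line}, the following holds except with probability $N^{O(m)}\eta^{4m}+n^{-2nd}$: the set $X$ is regular, and no run has two consecutive slow moves.

Assume this, and let a run end in $P_r$ with $r\geq1$. Since $P_1$ is optimal for $C_0$, and all squared distances between points and centroids are at most $4N^2$,
$$\Phi(P_1)\le\cost(P_1,C_0)\le\cost(P_r,C_0)\le\Phi(P_r)+4nN^2 .$$
After the first move, any two consecutive moves decrease $\Phi$ by more than $\eta^4$. Hence $T\le2+8nN^2\eta^{-4}$.

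For $1\le t\le n^n$, take $\eta^4=N^{-c'}/t$ with a large absolute constant $c'$. Each of the two failure terms is then at most $t^{-m}/2$, so $\Pr[T>N^{O(1)}t]\le t^{-m}$. For $t>n^n$ this probability is zero, as $T\le n^n$. Finally, integration gives
$$\mathbb{E}[T]\le N^{O(1)}\Big(1+\int_1^{n^n}\frac{dt}{t}\Big)=N^{O(1)}(1+n\ln n),$$
and $N\le(nd/\sigma)^{O(1)}$. \qed
\end{proof}

The assignment program of \cite{xu} allows empty clusters. If these are discarded when they arise, a run splits into at most $k$ runs of Algorithm \ref{alg} with fewer and fewer clusters, so its expected length is polynomial as well.

Since the starting partition may depend on $X$, and each move is one minimum-cost flow computation, Theorem \ref{main} applies to the output of any algorithm.

\begin{corollary}
On a perturbed instance, any feasible HCKM solution can be turned in expected polynomial time into a stable solution of no greater cost. Almost surely, the clusters of this solution have pairwise disjoint convex hull interiors. In particular, the algorithms of \cite{xu} and \cite{cl} can return stable solutions with the same approximation ratios, at an additive expected polynomial cost in time.
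\end{corollary}

\section{Conclusion and future work}
Alternating the capacitated assignment with the centroid update can take exponential time, even with equal cluster sizes. A small random perturbation makes it polynomial for all capacities at once. The reason is that the dual prices add little freedom. In a slow move, a cluster that changes its size has a price close to one of a few known values, and a changing cluster that keeps its size exchanges enough points to pay for guessing its price.

Several questions remain. Our exponent is large, and it would be useful to find the true one, especially for equal sizes. We do not know whether dimension $13$ in Theorem \ref{worst} can be lowered to $2$. Our analysis also does not cover weighted points that may be split between clusters, as in \cite{bbg}, or nonconvex restrictions on the cluster sizes.

\end{document}
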